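# On Stationary Summands That Are Centred Given Their Sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weak law of large numbers of Akhmiarova and Veretennikov measures dependence by the coefficients $\mathsf E|\mathsf E(\xi_{n+1}\mid \xi_1+\dots+\xi_n)|$. We ask what the vanishing of all these coefficients says about a stationary sequence. The first theorem shows that below the second moment it places no restriction on aperiodic dynamics. Every aperiodic automorphism of a standard probability space carries such a sequence with all moments of order $p<2$, and the single variable $\xi_2-\xi_1$ can be made to determine the whole trajectory. The second theorem shows that the exponent $2$ is critical. If the automorphism has discrete spectrum, a nonzero sequence of this kind cannot even have tails $O(x^{-2})$.

**Keywords:** law of large numbers; weak dependence; conditioning on sums; v-martingales; stationary sequences; discrete spectrum.

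## 1. Introduction

Let $\xi_1,\xi_2,\dots$ be integrable random variables on $(\Omega,\mathcal F,\mathsf P)$, and let $S_n=\xi_1+\dots+\xi_n$, $S_0=0$. This paper is about the condition
$$
\mathsf E(\xi_{n+1}\mid S_n)=0\qquad\text{for all } n\ge0. \tag{1}
$$

Conditioning on the sum in place of the whole past has a long history. It suffices for the moment inequality of von Bahr and Esseen [2], and Dvoretzky [6] used it in the central limit theorem. Pinelis [9] sharpened the inequality of [2] and named such sums *v-martingales*. They need not be martingales: Berman [3] gives a non-martingale that even satisfies $\mathsf E(S_n\mid S_m)=S_m$ for all $m<n$.

Akhmiarova and Veretennikov [1] set two first-moment conditions of weak dependence side by side and derive a law of large numbers from each. The first, which develops a result of Chow [5], involves $\mathsf E(\xi_k\mid\xi_1,\dots,\xi_{k-1})$. The second is an averaged form of (1). This suggests a question that does not seem to have been asked: *how strongly dependent can a stationary sequence be if the second condition holds with no error at all?* For instance, can the sequence be read off an irrational rotation of the circle?

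For conditioning on the whole past the answer to the last question is no. In a system of zero entropy every stationary sequence is a function of its own past, so every stationary martingale difference sequence vanishes. It is known that such systems can imitate independent summands *asymptotically* [4, 7, 8, 10]. We show that every aperiodic system satisfies the identities (1) *exactly*, for all $n$ at once, with nonzero summands lying in every $L^p$, $p<2$. For irrational rotations this range of $p$ is the best possible.

Section 2 contains the statements and Section 3 the proofs. Known results are called propositions and new ones theorems.

## 2. Main results

Throughout, $(\Omega,\mathcal F,\mathsf P)$ is a standard probability space and $T$ is an automorphism of it, that is, an invertible measure-preserving map. A real function $f$ defines the stationary sequence $\xi_k=f\circ T^k$.

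**Definition 1.** A function $f\in L^1$ is *sum-centred* if $(\xi_k)$ satisfies (1).

**Definition 2.** $T$ is *aperiodic* if its periodic points form a null set. It has *discrete spectrum* if its eigenfunctions span $L^2$.

Every ergodic automorphism of a nonatomic space is aperiodic. An irrational rotation has both properties.

### 2.1. Theorem 1

We first recall the result that prompted the question.

**Proposition 1** (Akhmiarova and Veretennikov [1]). *Let $\mathsf E\xi_k=0$ for all $k$, and suppose that*
$$
\lim_{M\to\infty}\sup_n\frac1n\sum_{k\le n}\mathsf E|\xi_k|1(|\xi_k|>M)=0,
\qquad
\frac1n\sum_{k\le n}\mathsf E|\mathsf E(\xi_k\mid S_{k-1})|\to0 .
$$
*Then $S_n/n\to0$ in probability.*

The closest earlier existence results are the following.

**Proposition 2** (Burton and Denker [4]; Kosloff and Volný [7]). *For every ergodic aperiodic $T$ there is a centred $f\in L^2$ such that $S_n/\|S_n\|_2$ is asymptotically standard normal. There is also a centred integer-valued $f\in L^2$ satisfying the lattice local limit theorem.*

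Invariance principles and stable limits are treated in [10] and [8]. These are all statements about $n\to\infty$. As explained in Section 2.2, no square-integrable construction can give (1) in every system.

**Theorem 1.** *For every aperiodic $T$ there is a function $f$ such that:*

*(a) $\mathsf E\,f^2/\log^{12}(2+|f|)<\infty$, and so $f\in L^p$ for all $p<2$;*

*(b) $f$ is sum-centred;*

*(c) $\xi_2-\xi_1$ generates $\mathcal F$ up to null sets.*

Thus every aperiodic automorphism is isomorphic to the shift of a stationary sequence for which all the dependence coefficients in Proposition 1 are zero. The two kinds of conditioning used in [1] are then as far apart as possible:
$$
\mathsf E(\xi_k\mid\xi_1+\dots+\xi_{k-1})=0,\qquad
\mathsf E(\xi_k\mid\xi_1,\dots,\xi_{k-1})=\xi_k\qquad(k\ge3).
$$
Two summands are needed in (c). If $\xi_2$ were a function of $\xi_1$, then (1) would give $\xi_2=0$.

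### 2.2. Theorem 2

With second moments there is an elementary obstruction.

**Proposition 3** (folklore). *If $f\in L^2$ is sum-centred, then the $\xi_k$ are uncorrelated. Hence the spectral measure of $f$ is a multiple of Lebesgue measure, and $f=0$ if $T$ has singular spectrum.*

Indeed, $\sum_{k=1}^n\mathsf E\xi_0\xi_k=\mathsf E\xi_{n+1}S_n=0$ for all $n$. For discrete spectrum the obstruction extends to some laws of infinite variance. Put
$$
\Theta(a)=\mathsf E\min(|f|^3/a,\ a|f|),\qquad a>0.
$$

**Theorem 2.** *Let $T$ have discrete spectrum, and let $f$ be sum-centred and not almost surely zero. Then $\Theta(a)\to\infty$ as $a\to\infty$. In particular,*
$$
\sup_{x>0}x^2\,\mathsf P(|f|>x)=\infty
\qquad\text{and}\qquad
\mathsf E\,f^2/\log(2+|f|)=\infty .
$$

**Corollary.** *Let $p\ge1$. An irrational rotation carries a nonzero sum-centred function in $L^p$ if and only if $p<2$.*

The critical power of the logarithm in Theorem 1(a) therefore lies between $1$ and $12$. We do not determine it.

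## 3. Proofs

### 3.1. Proof of Theorem 1

The failure of (1) is linear in the distribution of the sequence, so it can be cancelled by mixing in other sequences with small weights. Steps 1–5 construct these sequences and estimate the price. Step 6 copies the mixture into the given system by means of Rokhlin towers and coboundaries, a technique familiar from [4, 7, 10]. Step 7 provides (c), and Steps 8–9 iterate.

**0. Notation.** Constants $C,c>0$ are absolute unless stated otherwise. The norm of a signed measure is its total variation. Put
$$
\Phi(u)=u^2/\log^{12}(e^{12}+|u|).
$$
On $(0,\infty)$ the ratio $\Phi(u)/u$ increases and $\Phi(u)/u^2$ decreases. Hence $\sqrt\Phi$ is subadditive, and $d(f,f')=(\mathsf E\Phi(f-f'))^{1/2}$ satisfies the triangle inequality. Also
$$
|u|\le C\big(\sqrt{\Phi(u)}+\Phi(u)\big). \tag{2}
$$

Let $\|X\|_*=\sup_{r=2,3,\dots}r^{-3}\|X\|_r$. Call a stationary sequence $(\zeta_k)_{k\in\mathbb Z}$ *$K$-regular* if $\|\zeta_1+\dots+\zeta_n\|_*\le K\sqrt n$ for all $n$, and *regular* if this holds for some $K>0$. Regular sequences are centred. We apply the same terms to a function $f$ through the sequence $(f\circ T^k)$, whose distribution is denoted by $\Lambda_f$.

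A *regular law* is a nonnegative multiple $\Gamma$ of the distribution of a regular sequence. Finite sums of regular laws are regular. With $z_k$ the coordinates of $\mathbb R^{\mathbb Z}$, define the *defect* $m(\Gamma)=(m_n(\Gamma))_{n\ge1}$ and the *cost* by
$$
m_n(\Gamma)(dx)=\int z_{n+1}1(z_1+\dots+z_n\in dx)\,d\Gamma,
\qquad
\operatorname{cost}(\Gamma)=\int(1+\Phi(z_0))\,d\Gamma .
$$
By (2), $\|m_n(\Gamma)\|\le C\operatorname{cost}(\Gamma)$. For a sequence $m=(m_n)$ of signed measures put
$$
Q(m)=\inf\Big\{\sum_j\operatorname{cost}(\Gamma_j):\ m=\sum_jm(\Gamma_j)\Big\},
$$
where the infimum is over countable families of regular laws. The functional $Q$ is countably subadditive, and $\|m_n\|\le CQ(m)$.

We shall smooth with a special noise. Let $W_k$ be independent with density
$$
g(x)=\text{const}\cdot\prod_{j\ge1}\Big(\frac{\sin a_jx}{a_jx}\Big)^2,\qquad a_j=\frac1{4j^2}.
$$
The factors with $a_j|x|\ge2$ show that $g(x)\le Ce^{-c\sqrt{|x|}}$. Thus $\|W_1\|_r\le Cr^2$, and $(W_k)$ is regular by symmetry and Khinchin's inequality. The product is the characteristic function of a variable bounded by $\sum2a_j<1$. By Fourier inversion, $\hat g(t)=\mathsf Ee^{itW_1}$ is nonnegative and vanishes for $|t|\ge1$. Since $W_1$ has a density and finite variance, it follows that $\hat g(t)\le e^{-ct^2}$.

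For $0<\varepsilon\le1$ let $\Gamma^\varepsilon$ be the convolution of $\Gamma$ with the distribution of $(\varepsilon W_k)$. This operation preserves regularity and multiplies the cost by at most $C$. It convolves $m_n$ with the density $g_n$ of $\varepsilon(W_1+\dots+W_n)$. Therefore
$$
Q(-m(\Gamma^\varepsilon))\le C\,Q(-m(\Gamma)). \tag{3}
$$

**1. Laws made of independent words.** Fix an integer $N\ge1$ and put $L=4N+1$, $\ell=\log L$. Let $\nu$ be a finite nonnegative measure with bounded support on words $w\in\mathbb R^L$. For $0\le j\le k<L$ define
$$
D_{jk}(\nu)(dx)=\int w_{k+1}1(w_{j+1}+\dots+w_k\in dx)\,d\nu,
\qquad
\operatorname{cost}(\nu)=\int\Big(1+\frac1L\sum_{k=1}^L\Phi(w_k)\Big)d\nu .
$$
Concatenate independent words with distribution $\nu/\|\nu\|$ and shift the result by an independent uniform element of $\{0,\dots,L-1\}$. Let $\Gamma_\nu$ be $\|\nu\|$ times the distribution of this stationary sequence.

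*If $D_{0k}(\nu)=0$ for all $k$, then $\Gamma_\nu$ is a regular law, $\operatorname{cost}(\Gamma_\nu)=\operatorname{cost}(\nu)$, and*
$$
m_n(\Gamma_\nu)=\frac1L\sum_{n\le k<L}D_{k-n,k}(\nu). \tag{4}
$$

Indeed, all letters are centred. Given the shift, $z_1+\dots+z_n$ is a sum of at most $n$ independent, centred, uniformly bounded variables, which gives regularity. Suppose that $z_{n+1}$ is letter number $k+1$ of its word. For $n\le k$ this case contributes $L^{-1}D_{k-n,k}$. For $n>k$ it contributes a convolution of $L^{-1}D_{0k}$ with a probability measure, which is zero.

**2. Words with two jumps.** Let $h>0$ and $H=L/h+\Phi(h)/h$.

*Let $R_{jk}$, $0\le j\le k<L$, be finitely supported signed measures on $[-h,h]$ of total mass zero, with $R_{kk}=0$. Then $R=D(\nu)$ for some $\nu$ with letters bounded by $h$ and*
$$
\operatorname{cost}(\nu)\le\frac{4H}L\sum_{k<L}\sum_{s=1}^k\|R_{s-1,k}-R_{sk}\|. \tag{5}
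$$

Take $1\le s\le k$, $|y|\le h$ and $b\ne0$. Give mass $|b|/h$ to each of the three words
$$
(w_s=y,\ w_{k+1}=h\operatorname{sgn}b),\qquad(w_s=-y),\qquad(w_{k+1}=-h\operatorname{sgn}b),
$$
whose other letters are zero. The cost is at most $4|b|H/L$. The contributions of the letter $w_s$ cancel. So $D_{jk}=b(\delta_y-\delta_0)$ for $j<s$, and all other entries of $D$ vanish. Now write $R_{jk}=\sum_{j<s\le k}(R_{s-1,k}-R_{sk})$ and expand each difference in the measures $\delta_y-\delta_0$. This proves (5).

**3. Oscillating words.** The bound (5) is too expensive for arrays that oscillate in $j$. Put
$$
\sigma=\delta_1-\delta_{-1},\qquad\alpha=\delta_1-2\delta_0+\delta_{-1},
$$
and let $\beta^{[x]}$ denote the image of a measure $\beta$ under multiplication by $x$.

*Let $\beta\in\{\sigma,\alpha\}$, $x>0$, $\theta,\varphi\in\mathbb R$, and $h=\sqrt L\,\ell^6+2x$. There is a measure $\nu$, depending measurably on the parameters, with letters bounded by $h$, such that*
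$$
D_{jk}(\nu)=B_{jk}:=\cos((k-j)\theta+\varphi)\,(\beta*\alpha)^{[x]}\,1(1\le j<k),
$$
$$
\operatorname{cost}(\nu)\le C\big(\min(1/x,L^2)+H\big). \tag{6}
$$

For $x\le L^{-2}$, Step 2 gives cost at most $CLH\le CL^2$. So let $x>L^{-2}$.

Let $\mu$ be uniform on $\{-1,0,1\}$, let $U$ be uniform on $[0,2\pi]$, and put $\eta=1/100$. Define
$$
\mu_k=\mu+\eta\cos(k\theta+U)\,\alpha,\qquad
J_k=-\tfrac13\sigma+\eta\cos(k\theta+\varphi+U)\,\beta .
$$
Each $\mu_k$ is a symmetric probability measure, and each $J_k$ has total mass zero. Given $U$, let $Y_1,\dots,Y_L$ be the Markov chain on $\{-1,0,1\}$ with initial distribution $\mu_1$ and transition probabilities
$$
P_k(y,z)=\mu_{k+1}(z)+\frac z2\cdot\frac{y\mu_k(y)+J_k(y)}{\mu_k(y)} .
$$
The rows sum to $1$. Since $|y\mu_k(y)+J_k(y)|\le3\eta$ and $\mu_k(y)\ge\frac13-2\eta$, all entries exceed $1/4$. Direct summation shows that, given $U$,
$$
Y_k\sim\mu_k,\qquad \mathsf E(Y_{k+1}-Y_k\mid U,Y_1,\dots,Y_k)=J_k(Y_k)/\mu_k(Y_k).
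$$
By Doeblin's estimate, the conditional distribution of $(Y_j,Y_k)$ is within $2\cdot4^{j-k}$ of $\mu_j\otimes\mu_k$.

Put $Y_0=0$, and let $\nu_0$ be $2/(\eta^2x)$ times the distribution of the word $w_k=x(Y_k-Y_{k-1})$. Then
$$
\operatorname{cost}(\nu_0)\le C(1+\Phi(2x))/x\le C(1/x+H).
$$
Each $D_{jk}(\nu_0)$ has total mass zero, norm at most $C$, and support in $\{0,\pm x,\pm2x\}$. Moreover $D_{kk}(\nu_0)=0$. For $1\le j<k$,
$$
D_{jk}(\nu_0)=\frac2{\eta^2}\big(\mathsf E\,J_k*\mu_j\big)^{[x]}+O(4^{j-k})
=B_{jk}-\frac2{3\eta^2}(\sigma*\mu)^{[x]}+O(4^{j-k}).
$$
The middle term on the right does not depend on $j$. Hence $R=B-D(\nu_0)$ satisfies $\sum_s\|R_{s-1,k}-R_{sk}\|\le C$ for every $k$. Step 2 produces $R$ at cost $CH$. Adding that measure to $\nu_0$ proves (6).

By (4), the resulting law has defect
$$
m_n(\Gamma_\nu)=\frac{(4N-n)^+}L\cos(n\theta+\varphi)\,(\beta*\alpha)^{[x]}. \tag{7}
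$$

**4. The price of a general defect.** If $b_n=\int e^{in\theta}\lambda(d\theta)$, $n\in\mathbb Z$, for a complex measure $\lambda$ on the circle, put $\|b\|_A=\|\lambda\|$. This norm is translation invariant, submultiplicative under pointwise products, and at most $\sum|b_n|$. The sequences $q^{|n|}$ with $0\le q\le1$, and $(1-|n|/M)^+$ with $M\in\mathbb N$, have norm $1$.

*Let $u_n$ be real integrable functions with $\int u_n(x)\,dx=0$, and let $u_n=0$ unless $1\le n\le2N$. Write $u(x)=(u_n(x))_{n\in\mathbb Z}$. Then*
$$
Q\big((u_n(x)\,dx)_{n\ge1}\big)\le C\int\kappa_N(x)\,\|u(x)\|_A\,dx, \tag{8}
$$
*where*
$$
\kappa_N(x)=\min(1/|x|,L^2)+\sqrt L\,\ell^{-6}+|x|\,\ell^{-11}.
$$

We have $\sigma*\alpha=\sigma^{[2]}-2\sigma$ and $\alpha*\alpha=\alpha^{[2]}-4\alpha$. Telescoping gives, for $x>0$,
$$
\delta_{\pm x}-\delta_0=\tfrac12\big(\alpha^{[x]}\pm\sigma^{[x]}\big)
=-\frac12\sum_{s\ge0}\Big(4^{-s-1}(\alpha*\alpha)^{[2^sx]}\pm2^{-s-1}(\sigma*\alpha)^{[2^sx]}\Big). \tag{9}
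$$
In Step 3,
$$
H\le C\sqrt L\,\ell^{-6}+2x/\log^{12}(e^{12}+\sqrt L+x).
$$
Furthermore,
$$
\sum_{s\ge0}\frac x{\log^{12}(e^{12}+\sqrt L+2^sx)}\le C(1+x)\,\ell^{-11}.
$$
For $x\ge1$ this holds because the logarithm is at least $c(\ell+s)$. For $x<1$ it follows because each term increases in $x$. It is this series that would diverge if $\Phi(u)$ were $u^2$.

Combine (6), (7) and (9), absorbing signs into $\varphi$. For $x\ne0$, the defect
$$
\frac{(4N-n)^+}L\cos(n\theta+\varphi)\,(\delta_x-\delta_0) \tag{10}
$$
is then produced by word measures, indexed by $(s,\beta)$, of total cost at most $C\kappa_N(x)$.

Put $v_n=u_nL/(4N-n)$ for $1\le n\le2N$, and $v_n=0$ otherwise. In this range
$$
(4N-n)^{-1}=\int_0^\infty e^{-2Nt}e^{-t|2N-n|}\,dt,
$$
so $\|v(x)\|_A\le3\|u(x)\|_A$. Fourier inversion gives measurable $r\ge0$ and $\varphi$ with
$$
v_n(x)=\int_0^{2\pi}r(x,\theta)\cos(n\theta+\varphi(x,\theta))\,d\theta,
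\qquad\int_0^{2\pi}r(x,\theta)\,d\theta=\|v(x)\|_A .
$$

We may assume that the right side of (8) is finite. Integrate the word measures for (10) against $r(x,\theta)\,d\theta\,dx$, separately for each $(s,\beta)$ and each interval $j\le x<j+1$. This gives countably many finite measures with bounded support and with $D_{0k}=0$. Their total cost obeys (8). By Step 1, the sum of the corresponding defects is $\int u_n(x)(\delta_x-\delta_0)\,dx$. This is the measure with density $u_n$, since $\int u_n=0$.

**5. Continuity after smoothing.** *Let $\Lambda_j$ and $\Lambda$ be distributions of $K$-regular sequences, and suppose that $\Lambda_j\to\Lambda$ in the sense of finite-dimensional distributions. Then for every $\varepsilon\in(0,1]$,*
$$
Q\big(m(\Lambda^\varepsilon)-m(\Lambda_j^\varepsilon)\big)\to0. \tag{11}
$$

In this step constants may depend on $K$ and $\varepsilon$. Let $(\zeta_k)$ be any $K$-regular sequence, with shift $\tilde T$ and partial sums $S_n$. Its smoothed defect has density
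$$
u_n(x)=\mathsf E\,\zeta_{n+1}g_n(x-S_n)=\frac1{2\pi}\int e^{-itx}\hat g(\varepsilon t)^n\,b_n(t)\,dt,
\qquad b_n(t)=\mathsf E\,\zeta_{n+1}e^{itS_n},
$$
and $\int u_n=0$.

For $N=1,2,4,\dots$ let $\chi_N$ equal $1$ at $N$, vanish outside $(N/2,2N)$, and be linear on $[N/2,N]$ and on $[N,2N]$. Then $\sum_N\chi_N(n)=1$ for $n\ge1$. Writing $\chi_N$ as a combination of two symmetric triangles gives $\|\chi_N\|_A\le3/2$. The main estimate is
$$
\int\kappa_N(x)\,\|\chi_Nu(x)\|_A\,dx\le C\ell^{-2},\qquad \ell=\log(4N+1). \tag{12}
$$

To prove it, fix $t\neq0$ and consider the usual twisted operator $VX=e^{it\zeta_1}\,X\circ\tilde T$. It is unitary on $L^2$, and
$$
V^n1=e^{itS_n},\qquad V^n\zeta_1=e^{itS_n}\zeta_{n+1}.
$$
Extend $b_n(t)=\langle V^n\zeta_1,1\rangle$ to all $n\in\mathbb Z$. Let $\rho$ and $\rho'$ be the spectral measures of $\zeta_1$ and of $1$ for $V$. For every finite Borel partition of $(-\pi,\pi]$ into sets $I$,
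$$
\|b(t)\|_A\le\sum_I\sqrt{\rho(I)\rho'(I)}. \tag{13}
$$

A telescopic expansion, as in the proof of Proposition 1 in [1], gives
$$
\Big|\sum_{k=0}^{M-1}V^k\zeta_1-\frac{e^{itS_M}-1}{it}\Big|\le\frac{|t|}2\sum_{k=1}^M\zeta_k^2 .
$$
The sum $\sum_{k=0}^{M-1}e^{ik\theta}$ has modulus at least $2M/\pi$ for $|\theta|\le\pi/M$, and at most $\pi/|\theta|$ on $(-\pi,\pi]$. Hence
$$
\rho\Big(|\theta|\le\frac\pi M\Big)\le\frac C{M^2}\Big\|\sum_{k=0}^{M-1}V^k\zeta_1\Big\|_2^2\le C\Big(\frac1M+t^2\Big),
$$
$$
\rho'\Big(|\theta|>\frac\pi{2M}\Big)\le\frac1{4M}\sum_{k=0}^{4M-1}\|V^k1-1\|_2^2\le Ct^2M .
$$
For $|t|\le1$, apply (13) to the sets $\pi/(2M)<|\theta|\le\pi/M$ with dyadic $M\le t^{-2}$, together with the remaining central interval. Each set contributes at most $C|t|$. For $|t|>1$ use $\|b(t)\|_A\le\|\zeta_1\|_2$. In both cases
$$
\|b(t)\|_A\le C|t|\big(1+\log^+(1/|t|)\big).
$$

Put $n_0=\lceil N/2\rceil$. Where $\chi_N(n)\ne0$ we have $\hat g^n=\hat g^{n_0}\hat g^{|n-n_0|}$, and the last factor has $A$-norm $1$. So for every $x$,
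$$
\|\chi_Nu(x)\|_A\le C\int e^{-cNt^2}\|b(t)\|_A\,dt\le C\ell/N .
$$
Let $x_N=C_1\sqrt N\,\ell^3$ with $C_1$ large. Since $\int_{|x|\le x_N}\kappa_N(x)\,dx\le CN\ell^{-3}$, the region $|x|\le x_N$ contributes at most $C\ell^{-2}$ to (12).

For $|x|>x_N$ we have $\kappa_N(x)\le C|x|$. Put $Z_n=S_n+\varepsilon(W_1+\dots+W_n)$ with independent noise. For $n\le2N$ we have $\|Z_n\|_r\le Cr^3\sqrt N$. Markov's inequality with $r=\lceil6\ell\rceil$ then gives $\mathsf P(|Z_n|>x_N)\le N^{-6}$, provided $C_1$ is large enough. Bounding the $A$-norm by the sum of absolute values, we see that this region contributes at most
$$
C\sum_{n\le2N}\mathsf E|\zeta_{n+1}Z_n|1(|Z_n|>x_N)
\le C\sum_{n\le2N}\|\zeta_1\|_4\|Z_n\|_4N^{-3}\le CN^{-3/2}.
$$
This proves (12).

Now let $u^{(j)}$ and $u$ correspond to $\Lambda_j$ and $\Lambda$. By (8), the left side of (11) is at most
$$
C\sum_{N=1,2,4,\dots}\int\kappa_N(x)\,\|\chi_N(u-u^{(j)})(x)\|_A\,dx .
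$$
By (12) the terms have a summable majorant independent of $j$. For fixed $n$, weak convergence and uniform integrability give $u_n^{(j)}\to u_n$ pointwise. The functions $u_n^{(j)}$ and the integrals $\int x^2|u_n^{(j)}(x)|\,dx$ are bounded uniformly in $j$. Hence $\int(1+|x|)|u_n^{(j)}-u_n|\,dx\to0$. Every term of the series therefore tends to zero, and (11) follows.

**6. Copying into the given system.** Let $\tilde T$ be an automorphism that has $T$ as a factor. Functions on $\Omega$ are also regarded as functions on this extension.

*Let $\zeta_k=\zeta_0\circ\tilde T^k$ be $K$-regular, and let $F:\Omega\to\mathbb R^2$ be measurable. There are $3K$-regular functions $f^{(M)}$ on $\Omega$ such that*
$$
\big(F,(f^{(M)}\circ T^k)_k\big)\to\big(F,(\zeta_k)_k\big)
$$
*in finite-dimensional distributions as $M\to\infty$.*

First let $G$ be any bounded function on the extension. By Rokhlin's lemma, for every $\tau$ there is a set $\Delta\subset\Omega$ such that $\Delta,T\Delta,\dots,T^{\tau-1}\Delta$ are disjoint and cover measure at least $1-1/\tau$. Split $\Delta$, up to a null set, into countably many sets $\Delta_a$ of positive measure on which every $F\circ T^k$, $0\le k<\tau$, oscillates by at most $1/\tau$.

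The space is nonatomic. So each $\Delta_a$ carries a vector $(\gamma_0,\dots,\gamma_{\tau-1})$ whose conditional distribution is that of $(G\circ\tilde T^k)_{0\le k<\tau}$ given $\Delta_a$. Put $\gamma(T^k\omega)=\gamma_k(\omega)$ for $\omega\in\Delta$, and $\gamma=0$ off the tower. For $s\le k<\tau-s$, the vectors $(\gamma\circ T^j)_{|j|\le s}$ and $(G\circ\tilde T^j)_{|j|\le s}$ have the same conditional distribution given $T^k\Delta_a$. Therefore $\|\gamma\|_\infty\le\|G\|_\infty$, and
$$
\big(F,(\gamma\circ T^k)_k\big)\to\big(F,(G\circ\tilde T^k)_k\big)\qquad(\tau\to\infty) \tag{14}
$$
in finite-dimensional distributions.

Now take $G=-M^{-1}\sum_{j=1}^M(\zeta_0+\dots+\zeta_{j-1})$. Then $G\circ\tilde T-G=\zeta_0-M^{-1}(\zeta_1+\dots+\zeta_M)$, and so
$$
\|G\|_*\le K\sqrt M,\qquad\|G\circ\tilde T^n-G\|_*\le2K\sqrt n .
$$
Clip $G$ to a symmetric interval so large that $G$ changes by at most $1/M$ in $L^2$. Both inequalities survive, and $G\circ\tilde T-G\to\zeta_0$ in $L^2$ as $M\to\infty$.

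The norm $\|\cdot\|_*$ is continuous under convergence in distribution of uniformly bounded variables. So by (14), for large $\tau$,
$$
\|\gamma\|_*\le\tfrac32K\sqrt M,\qquad\|\gamma\circ T^n-\gamma\|_*\le3K\sqrt n\quad(n\le M).
$$
The first inequality implies the second for $n>M$. Thus $f^{(M)}=\gamma\circ T-\gamma$ is $3K$-regular. The required convergence holds if $\tau=\tau(M)$ grows fast enough.

**7. Noise that records the point.** Fix a measurable $\iota:\Omega\to\mathbb R/\mathbb Z$ that generates $\mathcal F$ up to null sets, and write $\mathbf e(y)=e^{2\pi iy}$.

*Let $f$ be regular and $0<\varepsilon\le1$. Some extension carries a regular sequence $(\zeta_k)$ with defect $m(\Lambda_f^\varepsilon)$ such that*
$$
\mathsf E(\zeta_0-f)^2=\varepsilon^2\mathsf EW_1^2,\qquad
\mathbf e\big((\zeta_1-\zeta_0)/\varepsilon\big)=\mathbf e(\iota). \tag{15}
$$

The construction uses the identity behind Widrow's quantization theorem [11], which is a case of Poisson summation:
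$$
\sum_{y\in\vartheta+\mathbb Z}g(y-b)e^{isy}=\sum_{r\in\mathbb Z}\mathbf e(r\vartheta)\,e^{i(s-2\pi r)b}\,\hat g(s-2\pi r). \tag{16}
$$
At most one term on the right is nonzero, and its index depends only on $s$. Near $s=0$ this index is $0$. So the weights $g(y-b)$ form a probability distribution with the same moments as $b+W_1$.

Let $\vartheta_0$ be uniform on $\mathbb R/\mathbb Z$ and independent of $\omega$, and let $\vartheta_{k+1}=\vartheta_k+\iota\circ T^k$ for $k\in\mathbb Z$. Given $(\omega,\vartheta_0)$, choose the $\zeta_k$ independently, with $\zeta_k=\varepsilon y$ having probability $g(y-f(T^k\omega)/\varepsilon)$ for $y\in\vartheta_k+\mathbb Z$. This defines a stationary sequence on the extension $\Omega\times(\mathbb R/\mathbb Z)\times[0,1]^{\mathbb Z}$, whose last factor supplies the random choices. It satisfies (15), and $\mathsf E(\zeta_k\mid\omega,\vartheta_0)=f\circ T^k$.

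Multiply (16) over $k=1,\dots,n$ with $s=\varepsilon t$. The product depends on $\vartheta_0$ only through the factor $\mathbf e(rn\vartheta_0)$, which averages to zero unless $r=0$. Hence
$$
\mathsf E\big(e^{it(\zeta_1+\dots+\zeta_n)}\mid\omega\big)=\hat g(\varepsilon t)^n\,e^{it(f\circ T+\dots+f\circ T^n)} .
$$
Inserting the factor $\zeta_{n+1}$ on the left multiplies the right side by $f\circ T^{n+1}$. So the partial sums have the same distributions as under $\Lambda_f^\varepsilon$, and the defects agree.

**8. One round of correction.** Call $f$ *$\varepsilon$-good* if it is regular and $Q(-m(\Lambda_f^\varepsilon))<\varepsilon^2$.

*Let $\varepsilon,\varepsilon'\in(0,1]$ and let $f$ be $\varepsilon$-good. There is an $\varepsilon'$-good $f'$ with*
$$
d(f,f')\le C\varepsilon\,(1+d(f,0)),\qquad
\mathsf E\big|\mathbf e\big((f'\circ T-f')/\varepsilon\big)-\mathbf e(\iota)\big|\le2\varepsilon^2. \tag{17}
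$$

Choose regular laws $\Gamma_j$ of total cost less than $\varepsilon^2$ with $m(\Lambda_f^\varepsilon)+\sum_jm(\Gamma_j)=0$. Let $\Gamma=\sum_{j\le j_0}\Gamma_j$, and let $q<\varepsilon^2$ be its total mass.

Define $(\zeta_k)$ on an extension by one choice, made independently of $\omega$. With probability $1/(1+q)$ it is the sequence of Step 7. Otherwise it is independent of $\omega$ and has distribution $\Gamma/q$. The distribution $\Lambda$ of this sequence is regular, and
$$
-m(\Lambda)=\frac1{1+q}\sum_{j>j_0}m(\Gamma_j).
$$
By (3) we can fix $j_0$ so large that $Q(-m(\Lambda^{\varepsilon'}))<\varepsilon'^2$. By (15),
$$
\mathsf E\Phi(\zeta_0-f)\le C\varepsilon^2+2\operatorname{cost}(\Gamma)+2q\,\mathsf E\Phi(f)\le C\varepsilon^2(1+\mathsf E\Phi(f)),
$$
$$
\mathsf E\big|\mathbf e\big((\zeta_1-\zeta_0)/\varepsilon\big)-\mathbf e(\iota)\big|\le2q<2\varepsilon^2 .
$$

Apply Step 6 with $F=(f,\iota)$. The corresponding expectations for $f^{(M)}$ converge to the two above; for the first one, the bounded fourth moments give uniform integrability. By (11), applied with $\varepsilon'$, and the subadditivity of $Q$, the function $f^{(M)}$ is $\varepsilon'$-good for large $M$. Take $f'=f^{(M)}$ with $M$ large.

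**9. Passage to the limit.** Put $\varepsilon_1=1/2$ and $\varepsilon_{j+1}=\varepsilon_j^2$. The function $f_1=0$ is $\varepsilon_1$-good, because independent centred noise has zero defect. Step 8 gives $\varepsilon_j$-good functions $f_j$ such that each pair $f_j,f_{j+1}$ satisfies (17) with $\varepsilon=\varepsilon_j$.

Since $1+d(f_{j+1},0)\le(1+C\varepsilon_j)(1+d(f_j,0))$, the numbers $d(f_j,0)$ are bounded. By (2), $\|f_{j+1}-f_j\|_1\le C\varepsilon_j$. So $f_j$ converges almost surely and in $L^1$ to a centred function $f$, and $\|f-f_{j+1}\|_1\le C\varepsilon_j^2$. Fatou's lemma gives (a).

Next, $\|m_n(\Lambda_{f_j}^{\varepsilon_j})\|\le C\varepsilon_j^2$. Taking Fourier transforms, for all $n\ge1$ and $t$,
$$
\hat g(\varepsilon_jt)^n\,\big|\mathsf E\,(f_j\circ T^{n+1})\,e^{it(f_j\circ T+\dots+f_j\circ T^n)}\big|\le C\varepsilon_j^2 .
$$
In the limit, $\mathsf E\,\xi_{n+1}e^{itS_n}=0$ for all $t$. This is (b).

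Finally,
$$
\mathsf E\big|\mathbf e\big((f\circ T-f)/\varepsilon_j\big)-\mathbf e(\iota)\big|
\le2\varepsilon_j^2+4\pi\|f-f_{j+1}\|_1/\varepsilon_j\to0 .
$$
So $\iota$ is almost surely a measurable function of $f\circ T-f$. Since $T$ is invertible, $\xi_2-\xi_1=(f\circ T-f)\circ T$ also generates $\mathcal F$. This is (c). QED

### 3.2. Proof of Theorem 2

**1. A substitute for orthogonality.** Put $t=1/a$ and
$$
VX=e^{it\xi_1}\,X\circ T,\qquad\psi=\frac{V1-1}{it}=\frac{e^{it\xi_1}-1}{it}.
$$
The operator $V$ is an isometry of every $L^p$. It preserves the pairing $\langle X,Y\rangle=\mathsf EX\bar Y$ between $L^1$ and $L^\infty$. By (1), $\langle V^n\xi_1,1\rangle=0$ for all $n\ge0$. For $k\ge1$, the quantity $\langle V^k\xi_1,\psi\rangle$ is a multiple of $\langle V^{k-1}\xi_1,1\rangle-\langle V^k\xi_1,1\rangle$, so it vanishes.

We have $|\psi-\xi_1|\le u(|\xi_1|)$ and $|\psi|\le v(|\xi_1|)$, where
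$$
u(x)=\min(x^2/(2a),\,2x),\qquad v(x)=\min(x,\,2a).
$$
Both functions are nondecreasing, so $u(x)v(y)\le u(x)v(x)+u(y)v(y)$. Also $u(x)v(x)\le4\min(x^3/a,ax)$. Hence, for $k\ge1$,
$$
|\langle V^k\psi,\psi\rangle|=|\langle V^k(\psi-\xi_1),\psi\rangle|
\le\mathsf E\,u(|\xi_{k+1}|)\,v(|\xi_1|)\le8\Theta(a). \tag{18}
$$

**2. Averaging over almost periods.** Since the spectrum is discrete, the orbit of $f$ is precompact in $L^1$. So for each $\delta>0$ the integers $k\ge0$ with $\|\xi_{k+1}-\xi_1\|_1<\delta$ have bounded gaps. Let $I$ be the set of such $k$ not exceeding $\delta a$. Then $|I|\ge c_\delta a$ for large $a$. Put
$$
Z=\frac1{|I|}\sum_{k\in I}V^k\psi .
$$
By (18) and dominated convergence, as $a\to\infty$ with $\delta$ fixed,
$$
\|Z\|_2^2\le8\Theta(a)+\frac{\mathsf E\min(f^2,4a^2)}{c_\delta a}=8\Theta(a)+o(1). \tag{19}
$$
For $k\in I$ we have $\mathsf E|tS_k|\le\delta\,\mathsf E|f|$. Splitting according to whether $|\xi_1|\le\delta^{-1/2}$, we get
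$$
\begin{aligned}
\|Z-\xi_1\|_1&\le\|\psi-\xi_1\|_1+\delta+\max_{k\in I}\mathsf E\,|\xi_1|\,|e^{itS_k}-1|\\
&\le o(1)+\delta+\sqrt\delta\,\mathsf E|f|+2\,\mathsf E|f|1(|f|>\delta^{-1/2}).
\end{aligned} \tag{20}
$$

**3. Conclusion.** Suppose that $\theta_0=\liminf_{a\to\infty}\Theta(a)$ is finite. Take $\delta_j\to0$, and then $a_j\to\infty$ fast enough, with $\Theta(a_j)\to\theta_0$. By (19) and (20), the corresponding averages satisfy $Z_j\to\xi_1$ in $L^1$ and $\limsup\|Z_j\|_2^2\le8\theta_0$. Fatou's lemma gives
$$
\mathsf Ef^2\le8\theta_0<\infty .
$$
But $\min(|f|^3/a,a|f|)\le f^2$, so dominated convergence now gives $\theta_0=0$. Hence $f=0$, a contradiction. Thus $\Theta(a)\to\infty$.

**4. The two consequences.** If $\mathsf P(|f|>x)\le Kx^{-2}$ for all $x>0$, then
$$
\Theta(a)=\frac3a\int_0^ax^2\,\mathsf P(|f|>x)\,dx+a\int_a^\infty\mathsf P(|f|>x)\,dx\le4K,
$$
which is impossible. Next, splitting the sum where $2^j$ passes $x$ shows that
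$$
\sum_{j\ge1}\frac1j\min(x^32^{-j},\,2^jx)\le\frac{Cx^2}{\log(2+x)} .
$$
So $\mathsf Ef^2/\log(2+|f|)<\infty$ would give $\sum_j\Theta(2^j)/j<\infty$, which is also impossible. QED

The Corollary follows from the two theorems, since the function in Theorem 1 is nonzero by (c).

## References

1. A. T. Akhmiarova, A. Yu. Veretennikov, On the law of large numbers for non-equally distributed weakly dependent random variables, *Teor. Veroyatn. Primen.* 70(2) (2025), 211–227; arXiv:2405.17850.
2. B. von Bahr, C.-G. Esseen, Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$, *Ann. Math. Statist.* 36 (1965), 299–303.
3. J. Berman, An example of a weak martingale, *Ann. Probab.* 4 (1976), 107–108.
4. R. Burton, M. Denker, On the central limit theorem for dynamical systems, *Trans. Amer. Math. Soc.* 302 (1987), 715–726.
5. Y. S. Chow, On the $L_p$-convergence for $n^{-1/p}S_n$, $0<p<2$, *Ann. Math. Statist.* 42 (1971), 393–394.
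6. A. Dvoretzky, Asymptotic normality for sums of dependent random variables, *Proc. Sixth Berkeley Symp. Math. Statist. Probab.*, vol. 2 (1972), 513–535.
7. Z. Kosloff, D. Volný, Local limit theorem in deterministic systems, arXiv:1905.05164.
8. Z. Kosloff, D. Volný, Stable functional CLT for deterministic systems, arXiv:2309.05753.
9. I. Pinelis, Best possible bounds of the von Bahr–Esseen type, arXiv:1008.5350.
10. D. Volný, Invariance principles and Gaussian approximation for strictly stationary processes, *Trans. Amer. Math. Soc.* 351 (1999), 3351–3371.
11. B. Widrow, I. Kollár, *Quantization Noise*, Cambridge University Press, 2008.
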